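# Two-Point Bandits with Unknown Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial $K$-armed bandits in which the learner plays two arms per round, pays the average of their losses and sees the difference. If it is told which arms have similar losses, its regret over $T$ rounds is of order $\sqrt{\kappa T}$, where the effective number of arms $\kappa$ can be much smaller than $K$. We determine the cost of not being told. Up to logarithmic factors, the minimax regret becomes $\min\{\sqrt{KT},\sqrt{\kappa(T+K^2)}\}$. We also treat arms that are similar only on average. If the losses have total quadratic variation $v$ along some unknown ordering of the arms, the minimax regret is $\min\{\sqrt{KT},\sqrt v+K^{3/4}v^{1/4}\}$, again up to logarithmic factors. The algorithms attaining these rates need only $K$ and $T$, but take exponential time. A polynomial-time variant has regret $\tilde O(\sqrt{\kappa T}+K^{3/2})$, and also covers stochastic arms with unknown covariance.

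## 1 Introduction and setting

In many bandit problems, the losses of related arms move together. A learner that plays one arm per round cannot in general exploit this against an adversary: even when all the losses of each round are close, its regret can be of order $\sqrt{KT}$ [8]. Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard [7] showed that playing two arms removes this obstacle, provided that a tree describing the similarities is supplied. We keep their protocol and withhold the tree.

> **Protocol 1: Two-point game.** Parameters: $T\ge K\ge2$. In each round $t=1,\dots,T$:
> 1. The environment chooses $\ell_t\in[0,1]^K$. Simultaneously, the learner chooses $I_t,J_t\in[K]$.
> 2. The learner pays $(\ell_t(I_t)+\ell_t(J_t))/2$ and observes $\Delta_t=\ell_t(I_t)-\ell_t(J_t)$.

Unless a sequence is said to be fixed, the environment may randomize and react to earlier rounds. The regret is
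$$\mathrm{Reg}_T=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\Big(\frac{\ell_t(I_t)+\ell_t(J_t)}2-\ell_t(i)\Big).$$

Similarity is described by a pseudometric $d$ on $[K]$ with values in $[0,1]$. It is fixed in advance and hidden from the learner. We use two assumptions, the first of which implies the second.

**Assumption U (uniform similarity).** $|\ell_t(i)-\ell_t(j)|\le d(i,j)$ for all $t,i,j$.

**Assumption M (similarity in mean square).** $\mathbb E[(\ell_t(i)-\ell_t(j))^2\mid\text{past}]\le d(i,j)^2$ for all $t,i,j$.

The *effective number of arms* is
$$\kappa(d)=\max_{Z\subseteq[K],\ |Z|\ge2}\ (|Z|-1)\min_{i\ne j\in Z}d(i,j)^2 .$$
It lies between $\operatorname{diam}(d)^2$ and $(K-1)\operatorname{diam}(d)^2$.

Throughout, $L=\lceil\log_2(KT)\rceil+2$. The letter $c$ denotes positive numerical constants, and $\tilde O$ hides powers of $L$.

## 2 Motivation and main contributions

In [7], the arms are the leaves of a known tree with $n_j$ nodes at level $j$. Arms with a common ancestor at level $j-1$ have losses within $\sigma_j$ of each other. Up to factors depending on the depth, the regret obtained there is $\sqrt{K_{\rm eff}T}$, where $K_{\rm eff}=(\sum_j\sigma_j\sqrt{n_j})^2$. The associated metric satisfies $\kappa(d)\le\max_j\sigma_j^2n_j\le K_{\rm eff}$. The tree enters their sampling rule, their estimator and their regularizer, which leaves the following question open:

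> *How much of this gain remains when the similarities are unknown?*

Consider a toy example. All arms but one fall into $N$ hidden clusters of identical arms, and the remaining arm is slightly better than the others. If the clusters were known, this would be an $(N+1)$-armed problem. To recognize the exceptional arm without that knowledge, one can compare each arm with a representative of each cluster, which takes about $KN$ rounds. This suggests an initial period with regret $\sqrt{K\cdot KN}=K\sqrt N$.

This strategy fails in general. An adversary can hide a difference for as long as it wishes, and a representative can become too costly to play. There may also be no clusters at all, only distances at many scales. Nevertheless, we show that the example predicts the correct rate.

| Class of loss sequences | Upper bound, structure known | Minimax regret, structure unknown |
|---|---|---|
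| Assumption U with $\kappa(d)\le\kappa$ | $\sqrt{\kappa T}$, from [7] | $\min\{\sqrt{KT},\sqrt{\kappa(T+K^2)}\}$ |
| Quadratic variation at most $v$ (Section 5) | $K+\sqrt v$, by Remark 2 | $\min\{\sqrt{KT},\sqrt v+K^{3/4}v^{1/4}\}$ |

The table omits logarithmic factors and assumes $1\lesssim\kappa\le K$ and $v\gtrsim K$. Its last column is proved in Theorems 4.1, 5.1 and 6.2.

The first line has three regimes:

- For $T\le K\kappa$, unknown similarities bring no gain in the worst case.
- For $K\kappa\le T\le K^2$, the minimax regret stays at $K\sqrt\kappa$.
- For $T\ge K^2$, unknown similarities are as useful as known ones.

For instance, suppose that the arms have unknown positions in $[0,1]^2$ and that the losses are 1-Lipschitz for the sup norm. Then $\kappa(d)\le3$, and the regret is $\tilde O(K+\sqrt T)$.

Theorem 5.2 gives a polynomial-time algorithm with regret $\tilde O(\sqrt{\kappa(d)T}+K^{3/2})$ under the weaker Assumption M. The exponent $3/2$ cannot be reduced in a bound of this form.

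## 3 Related work

**Known similarities.** The closest work is [7]. We borrow from it the principle of writing a loss as a telescoping sum of differences, and of sampling these differences without changing the expected loss. It builds on nested bandits [13] and was extended to contextual problems in [6]. Cesa-Bianchi and Shamir [4] use side information such as a graph over which the losses are smooth. In all these works the structure is an input.

**Unknown similarities.** Thune and Seldin [16] use one free extra observation to adapt to the range of the losses, that is, to the diameter of $d$. Hidden clusters and coverings have been studied under full information [5, 9]. Slivkins [15] considers stochastic bandits with a known taxonomy and unknown distances. In stochastic best arm identification, Saad, Blanchard and Verzelen [14] query arms jointly, estimate the variances of their differences, and compare an arm with correlated arms that need not be optimal. We use such comparisons too, with two paid queries per round and without stationarity.

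**Tools.** The entropy plus log-barrier regularizer is due to Bubeck, Cohen and Li [3]. Restarts driven by an observed stability term appear in [17], and dyadic grouping of arms by probability in [11]. Learning a sampling distribution online in order to reduce variance is the subject of [2]. Depth-first linearization of trees is used in online graph prediction [10]. The reparametrization of a path of finite quadratic variation as a Hölder path is classical.

## 4 Algorithm and main theorem for uniformly similar arms

All our algorithms share one scheme. It runs in epochs, each with a budget $B\ge K$. Within an epoch it performs mirror descent on $\Omega=\{p:\sum_ip(i)=1,\ p(i)\ge1/(KT)\}$, with regularizer
$$\psi(p)=B\sum_ip(i)\log p(i)-\lambda\sum_i\log p(i),\qquad\lambda=32LB/K .$$

**Pairing rules.** Round each $p_t(i)$ down to a power of two. Arms with the same rounded value form a *class*, so there are at most $L$ classes. A *pairing rule* fixes an integer $m\ge1$ for the epoch. In each round it supplies three things:

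- A partition of each class into *groups*. We write $w_G$ for the rounded value shared by the arms of group $G$.
- For each group $G$, a *pool* $R_G\supseteq G$ within the same class. Each arm belongs to at most $L$ pools.
- For each group $G$, doubly stochastic matrices $P_1,\dots,P_h$ on $G$, where $P_k$ has entries at most $1/m_k$. Here $m_0=1$, $m_k=\min\{2^{k-1}m,|G|\}$, and $h$ is the first $k\ge1$ with $m_k=|G|$.

The dependence of $P_k$, $m_k$ and $h$ on $G$ is left implicit. We append the $G\times[K]$ matrix $P_{h+1}(i,j)=p_t(j)$. Note that $h+1\le L$.

An ordering of $G$ identifies it with $\{0,\dots,|G|-1\}$. Its *band matrices* are
$$P_k(i,j)=\frac1{m_k}\mathbf 1\{(j-i)\bmod|G|<m_k\}.$$

**Queries.** In each round, exactly one of the following queries is drawn:

- An *estimation query* $(G,k,i,j)$, with $1\le k\le h+1$ and $i\in G$. It has probability $w_GP_k(i,j)/(4L)$.
- A *test query* $(G,i,j)$, with $i,j\in R_G$. It has probability $w_G/(4L|R_G|)$.
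- An *idle query* $a\in[K]$. It has probability $p_t(a)-\mu(a)$.

The first two kinds play $(i,j)$, and the last plays $(a,a)$. Here $\mu(a)$ is half the expected number of times that the first two kinds play $a$.

After an estimation query, we define a loss estimate supported on $G$ and a *charge*:
$$\hat z_t=\frac{4L\Delta_t}{w_G}\,P_1\cdots P_{k-1}e_i,\qquad s_t=\gamma_{G,k}\,\Delta_t^2,\qquad\text{where }\gamma_{G,k}=\frac1{m_{k-1}(Kw_G+1)} .$$
The empty product is the identity. After any other query, $\hat z_t=0$ and $s_t=0$.

> **Algorithm 1.** Input: $K$, $T$ and a pairing rule. Set $B\leftarrow K$.
> 1. Start an epoch: set $p$ to the uniform distribution and reset the rule.
> 2. In each round, call the rule, draw a query, play it and pass the outcome to the rule. Update $p_{t+1}=\arg\min_{p\in\Omega}\{\langle\hat z_t,p\rangle+D_\psi(p,p_t)\}$, where $D_\psi$ is the Bregman divergence of $\psi$.
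> 3. When the charges of the epoch sum to at least $1200L^2B^2/K$, the epoch is *completed*. Double $B$ and return to step 1.

Our first rule tries to place the arms on a line so that squared loss differences are bounded by distances.

> **Rule A (embeddings).** Let $m=1$ and $W=B^2/(T+K^2)$. Let $\Theta$ be the set of maps from $[K]$ to $\{0,\frac W{2K},\frac{2W}{2K},\dots,W\}$.
>
> A test query on $(i,j)$ *refutes* $\theta\in\Theta$ if $\Delta_t^2>|\theta_i-\theta_j|$. Let $q_t(\theta)\propto e^{-r}$, where $r$ is the number of refutations of $\theta$ so far in the epoch.
>
> For each class, start with $R$ equal to the class and repeat until $R$ is empty:
> 1. Draw a fresh $\theta\sim q_t$.
> 2. Call $i\in R$ *crowded* if $|\{j\in R:|\theta_j-\theta_i|\le u\}|\ge|R|u/(6W)$ for all $u\in(0,W]$.
> 3. Make the crowded arms a group with pool $R$. Order it by $\theta$ and use the band matrices.
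> 4. Remove this group from $R$.

Each iteration removes at least half of $R$ (Lemma C.1), so this is a valid pairing rule.

**Theorem 4.1.** *Under Assumption U, Algorithm 1 with Rule A satisfies*
$$\mathrm{Reg}_T\le cL^5\min\Big\{\sqrt{KT},\ K+\sqrt{\kappa(d)\,(T+K^2)}\Big\}.$$

**Summary of the proof.** The estimate $\hat z_t$ is unbiased up to a common shift, whatever the rule does. Poor pairings therefore only increase the charges. Each epoch costs $\tilde O(B)$, so it suffices to bound the charges when $B$ is large.

Once $W\gtrsim L^2\kappa(d)$, some embedding is never refuted. The total probability mass refuted during the epoch is then $O(\log|\Theta|)=\tilde O(K)$.

Now suppose that two crowded arms are close in $\theta$ and that their losses differ by $\Delta$. A fraction of order $\Delta^2/W$ of the pool lies near both of them. By the triangle inequality, each arm in this fraction refutes $\theta$ when paired with one of the two. An unexpected charge $\Delta^2$ is thus matched by refuted mass of order $\Delta^2/W$, at every scale. Hence unexpected charges total $\tilde O(WK)$ in expectation, and the other charges total $\tilde O(WT/K)$.

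**Remark 1.** Rule A never needs to identify $d$, which the adversary can make impossible. Its test queries involve only arms of comparable probability, so they do not change the expected loss of a round.

## 5 Algorithms and main theorems for arms similar on average

A single unusual round can make two arms far apart in the sense of Assumption U. We now turn to measures of similarity that tolerate such rounds.

Let $\pi$ be an ordering of $[K]$, and let $D\ge0$ be a symmetric function on pairs that vanishes on the diagonal. Define
$$V_\pi(D)=\max\sum_aD(i_a,i_{a+1}),$$
where the maximum is over $\pi$-increasing sequences $i_1,i_2,\dots$ of any length. With $D_t(i,j)=(\ell_t(i)-\ell_t(j))^2$, the *quadratic variation* of a fixed loss sequence is
$$\mathcal V=\min_\pi\sum_{t=1}^TV_\pi(D_t).$$
For example, if all the $\ell_t$ are unimodal in a common unknown ordering, then $\mathcal V\le2T$, although Assumption U may require $\kappa(d)=K-1$.

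> **Rule B (orderings).** Let $m=\lceil K^3/B^2\rceil$. Groups and pools are the classes. Draw an ordering $\pi$ with probability $q_t(\pi)\propto\exp(-\sum_sg_s(\pi))$, summing over the earlier rounds of the epoch. In each group, use the band matrices $P_k^\pi$ of this ordering.
>
> After a test query $(G,i,j)$, set
> $$g_t(\pi')=\frac{m|G|}{3K}\,\Delta_t^2\sum_{k\le h}\gamma_{G,k}P_k^{\pi'}(i,j)$$
> for every ordering $\pi'$. In other rounds, set $g_t=0$.

**Theorem 5.1.** *For every fixed loss sequence, Algorithm 1 with Rule B satisfies*
$$\mathrm{Reg}_T\le cL^4\min\big\{\sqrt{KT},\ K+\sqrt{\mathcal V}+K^{3/4}\mathcal V^{1/4}\big\}.$$
*Moreover, $\mathcal V\le16L^2\kappa(d_2)T$, where $d_2(i,j)^2=\frac1T\sum_tD_t(i,j)$.*

**Remark 2.** If the best ordering is known, using its band matrices with $m=1$ gives regret at most $cL^4(K+\sqrt{\mathcal V})$. This is proved at the end of Appendix D.

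Rules A and B maintain exponentially many weights. The next rule keeps only two numbers for each pair of arms.

> **Rule C (prices).** Let $m=1$. Groups and pools are the classes. Each ordered pair starts with a price $\rho(i,j)=2^{-L}$ and a balance $Y(i,j)=0$. For $k\le h$, choose the admissible matrix $P_k$ that minimizes $\sum_{i,j}P_k(i,j)\rho(i,j)$.
>
> After an estimation query $(G,k,i,j)$ with $k\le h$, add $\gamma_{G,k}(\Delta_t^2-2\rho(i,j))$ to $Y(i,j)$. If now $Y(i,j)\ge L$, double $\rho(i,j)$ and reset $Y(i,j)$ to zero.

With this rule, a round requires at most $L^2$ transportation problems of size at most $K\times K$, and one separable convex program for the mirror step.

**Theorem 5.2.** *Under Assumption M, Algorithm 1 with Rule C satisfies*
$$\mathrm{Reg}_T\le cL^5\min\big\{\sqrt{KT},\ \sqrt{\kappa(d)T}+K^{3/2}\big\}.$$

This covers every tree of [7]. It also covers i.i.d. loss vectors with arbitrary unknown covariance, by taking $d(i,j)^2=\mathbb E(\ell_1(i)-\ell_1(j))^2$.

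## 6 Lower bounds

The results of this section hold even if the learner observes both losses. The first shows that $\kappa(d)$ is the right measure for each individual metric.

**Theorem 6.1.** *For every $d$ and every learner, even one that knows $d$, some fixed sequence satisfying Assumption U gives $\mathrm{Reg}_T\ge\sqrt{\kappa(d)T}/64$.*

The second matches Theorems 4.1 and 5.1.

**Theorem 6.2.** *Let $T\ge K\ge136$, and fix any learner.*

*(a) For every $\kappa\in[136,K]$, there are a pseudometric $d$ with $\kappa(d)\le\kappa$ and a fixed sequence satisfying Assumption U such that*
$$\mathrm{Reg}_T\ge c\min\big\{\sqrt{KT},\sqrt{\kappa(T+K^2)}\big\}.$$

*(b) For every $v\ge136K$, there is a fixed sequence with $\mathcal V\le v$ such that*
$$\mathrm{Reg}_T\ge c\min\big\{\sqrt{KT},\sqrt v+K^{3/4}v^{1/4}\big\}.$$

Take $\kappa=K^{1-a}$ and $T=\lceil K^{2-a}\rceil$ in (a), for small $a>0$. The regret is at least $cK^{3/2-a/2}$, while $\sqrt{\kappa T}$ is of order $K^{3/2-a}$. A guarantee $\tilde O(\sqrt{\kappa(d)T}+K^\beta)$ for all $d$ therefore requires $\beta\ge3/2$.

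## 7 Conclusion and future directions

We have determined, up to logarithmic factors, the cost of unknown similarities under two-point feedback. The powers of $L$ have not been optimized, and the guarantees hold in expectation only. The main remaining question is computational. We do not know whether the term $K\sqrt{\kappa(d)}$ of Theorem 4.1, or the guarantee of Theorem 5.1 for arbitrary sequences, can be attained in polynomial time.

---

# Supplementary material

## A Notation

For a group $G$ with its matrices, and a function $D$ on pairs, let
$$\Phi_G(D)=\frac{w_G}{4L}\sum_{k\le h}\gamma_{G,k}\sum_{i,j}P_k(i,j)D(i,j),\qquad\Psi_G(D)=\frac{w_G}{4L}\gamma_{G,h+1}\sum_{i,j}P_{h+1}(i,j)D(i,j).$$
We write $\Phi_G^\pi$ when the matrices are the band matrices of $\pi$. Given the past, $\ell_t$ and the output of the rule, the mean of $s_t$ is $\sum_G(\Phi_G(D_t)+\Psi_G(D_t))$.

The definitions give
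$$L\ge4,\qquad\gamma_{G,k}\le1,\qquad w_G\gamma_{G,k}\le\frac1{Km_{k-1}},\qquad\sum_{k\le h}\gamma_{G,k}\le3.\tag{1}$$

When we analyze one epoch, sums over $t$ run over its rounds, and probabilities are conditional on the history at its start. Whether round $t$ belongs to the epoch is known before that round, so conditional means can be substituted in these sums.

## B Key lemmas

**Lemma B.1.** *The query probabilities form a distribution. Given the past, $\ell_t$ and the output of the rule, the expected loss is $\langle p_t,\ell_t\rangle$ and the mean of $\hat z_t$ is $\ell_t-\langle p_t,\ell_t\rangle\mathbf 1$. Moreover,*
$$p_t(a)|\hat z_t(a)|\le8L\ \text{ for all }a,\qquad\sum_a\frac{(p_t(a)\hat z_t(a))^2}{Kp_t(a)+1}\le64L^2s_t.\tag{2}$$

*Proof.* Let $a\in G$. Each level $k\le h$ puts $a$ in a given position of the pair with probability $w_G/(4L)$. Level $h+1$ puts it first with probability $w_G/(4L)$. The last levels of all groups together put it second with probability
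$$p_t(a)\sum_{G'}\frac{w_{G'}|G'|}{4L}\le\frac{p_t(a)}{4L}.$$
Each pool containing $a$ contributes $w_G/(4L)$ to each position. Thus $\mu(a)\le p_t(a)/2$.

The non-idle queries have total probability $\sum_a\mu(a)$ and contribute $\langle\mu,\ell_t\rangle$ to the expected loss. This proves the first two claims.

Let $\ell_G$ be the restriction of $\ell_t$ to $G$, and let $A_k=P_1\cdots P_k$, with $A_0$ the identity. On $G$, the mean of $\hat z_t$ is
$$\sum_{k\le h}A_{k-1}(\ell_G-P_k\ell_G)+A_h\big(\ell_G-\langle p_t,\ell_t\rangle\mathbf 1\big)=\ell_G-\langle p_t,\ell_t\rangle\mathbf 1 .$$

Finally, $A_{k-1}e_i$ is a probability vector with entries at most $1/m_{k-1}$. This is clear for $k=1$. For $k\ge2$ it holds for $P_{k-1}e_i$, and doubly stochastic matrices preserve both properties. Hence $\|A_{k-1}e_i\|_2^2\le1/m_{k-1}$. Since $w_G\le p_t(a)<2w_G$ on $G$, (2) follows. ∎

**Lemma B.2.** *Suppose that every epoch with budget $B\ge B^*$ is completed with probability at most $1/4$. Then*
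$$\mathrm{Reg}_T\le cL^4\min\{\sqrt{KT},\,K+B^*\}.$$
*The hypothesis holds if $\mathbb E\sum_ts_t\le300L^2B^2/K$ in all such epochs.*

*Proof.* The last sentence is Markov's inequality.

For $u\in\Omega$, the optimality of $p_{t+1}$ gives
$$\langle\hat z_t,p_t-u\rangle\le D_\psi(u,p_t)-D_\psi(u,p_{t+1})+\big[\langle\hat z_t,p_t-p_{t+1}\rangle-D_\psi(p_{t+1},p_t)\big].$$
Fix a coordinate $a$, and write $p=p_t(a)$, $z=\hat z_t(a)$ and $y=p_{t+1}(a)/p$. Its contribution to the bracket is
$$pz(1-y)-Bp(y\log y-y+1)-\lambda(y-1-\log y).$$

If $y\ge2$, then $y-1-\log y\ge(y-1)/4$. Since $p|z|\le8L\le\lambda/4$, the contribution is nonpositive.

If $y\le2$, Taylor's formula bounds the contribution by
$$p|z||y-1|-\Big(\frac{Bp}4+\frac\lambda8\Big)(y-1)^2\le\frac{(pz)^2}{Bp+\lambda/2}\le\frac KB\cdot\frac{(pz)^2}{Kp+1}.$$

By (2), the bracket is therefore at most $64L^2Ks_t/B$. At the start of an epoch, $D_\psi(u,p)\le B\log K+\lambda K\log T\le33L^2B$. The charges of an epoch total at most $1200L^2B^2/K+1$. Hence $\sum_t\langle\hat z_t,p_t-u\rangle\le cL^4B$ in every epoch and for every realization.

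Take $u=(1-1/T)e_i+\mathbf 1/(KT)$, whose total loss exceeds that of arm $i$ by at most one. By Lemma B.1,
$$\mathrm{Reg}_T\le1+cL^4\,\mathbb E[\text{sum of the budgets used}].$$

An epoch with $B\ge\sqrt{KT}$ is never completed, because $s_t\le1$. Let $B^\circ$ be the first term of $K,2K,4K,\dots$ that is at least $\min\{B^*,\sqrt{KT}\}$. The smaller budgets sum to at most $B^\circ$, and the budget $2^aB^\circ$ is used with probability at most $4^{-a}$. The expected sum is thus at most $3B^\circ$. Since $K\le\sqrt{KT}$, the result follows. ∎

**Lemma B.3.** *If $V_\pi(D)\le V$, then $\Phi_G^\pi(D)\le3mV/(4K)$. If $D\le V$ everywhere, then $\Psi_G(D)\le V/(4K)$.*

*Proof.* Identify $G$ with $\{0,\dots,|G|-1\}$ and fix $0\le b<|G|$. The pairs $(i,i+b)$ that do not wrap around split into $b$ increasing sequences, one for each residue modulo $b$. There are also $b$ pairs that wrap around, each of value at most $V$. Thus
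$$\sum_iD\big(i,(i+b)\bmod|G|\big)\le2bV.$$
Averaging over $b<m_k$ gives $\sum_{i,j}P_k(i,j)D(i,j)\le m_kV$. By (1),
$$\Phi_G^\pi(D)\le\frac V{4LK}\sum_{k\le h}\frac{m_k}{m_{k-1}}\le\frac{(m+2L)V}{4LK}\le\frac{3mV}{4K}.$$
The second claim follows from (1) and $m_h=|G|$. ∎

**Lemma B.4.** *For every pseudometric $d$, there are a spanning tree $\mathcal T$ of $[K]$ and an ordering $\pi$ such that*
$$\sum_{e\in\mathcal T}d(e)^2\le4L\kappa(d),\qquad V_\pi(\delta^2)\le4L\sum_{e\in\mathcal T}\delta(e)^2\ \text{ for every pseudometric }\delta.$$
*In particular, $V_\pi(d^2)\le16L^2\kappa(d)$.*

*Proof.* If $d=0$, let $\mathcal T$ be a star. Otherwise, put $r_k=2^{-k}\operatorname{diam}(d)$ and $b=\lceil\log_2K\rceil$. Let $Z_{-1}$ consist of one arm, the root. For $0\le k\le b$, extend $Z_{k-1}$ to a maximal set $Z_k$ with pairwise distances at least $r_k$.

Attach each arm of $Z_k\setminus Z_{k-1}$ to a nearest arm of $Z_{k-1}$. These edges have length at most $2r_k$, so their squares sum to at most $4r_k^2(|Z_k|-1)\le4\kappa(d)$. Attach each remaining arm to a nearest arm of $Z_b$, which adds at most $Kr_b^2\le\kappa(d)$. There are $b+2\le L$ layers of edges. This proves the first bound and shows that the depth is at most $L$.

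Let $\pi$ be a depth-first preorder of $\mathcal T$, and take a $\pi$-increasing sequence. The tree path between two consecutive terms has at most $2L$ edges. By the triangle and Cauchy–Schwarz inequalities, their squared $\delta$-distance is at most $2L$ times the sum of $\delta(e)^2$ along this path. Every subtree is an interval of $\pi$, so each edge lies on at most two of the paths. This gives the second bound. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *In each iteration of Rule A, at least half of $R$ is crowded. Hence each class yields at most $L$ groups.*

*Proof.* Each uncrowded arm $i$ has an interval $[\theta_i-u_i,\theta_i+u_i]\subseteq[-W,2W]$ containing fewer than $|R|u_i/(6W)$ arms of $R$. Choose a minimal subfamily of these intervals with the same union. No point lies in three of them, so their radii sum to at most $3W$. They therefore contain at most $|R|/2$ arms, and they cover all uncrowded arms. ∎

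**Lemma C.2.** *Suppose that $D_t\le W$ everywhere. In one iteration of Rule A, let*
$$\nu(i)=|\{j\in R:D_t(i,j)>|\theta_i-\theta_j|\}|.$$
*Then all crowded arms $i,i'$ satisfy*
$$D_t(i,i')\le16|\theta_i-\theta_{i'}|+\frac{96W}{|R|}\big(\nu(i)+\nu(i')\big).$$

*Proof.* Put $u=D_t(i,i')/16\le W$. There is nothing to prove unless $u>|\theta_i-\theta_{i'}|$.

In that case, let $j\in R$ satisfy $|\theta_j-\theta_i|\le u$. Then $\theta_j$ is within $2u$ of both $\theta_i$ and $\theta_{i'}$. By the triangle inequality, one of $D_t(i,j)$ and $D_t(i',j)$ is at least $D_t(i,i')/4=4u$. So $j$ is counted in $\nu(i)$ or in $\nu(i')$. Since $i$ is crowded, there are at least $|R|u/(6W)$ such arms $j$. ∎

**Proof of Theorem 4.1.** Consider an epoch with $B^2\ge32L^2\kappa(d)(T+K^2)$. The ordering $\pi$ of Lemma B.4 has $V_\pi(d^2)\le W/2$. In particular, $D_t\le W$.

*One embedding is never refuted.* Let $D'$ be $d^2$ rounded up to a multiple of $W/(2K)$. Let $\theta_i^*$ be the largest sum of $D'$ along a $\pi$-increasing sequence ending at $i$. Then $\theta_i^*\le W/2+K\cdot W/(2K)=W$, so $\theta^*\in\Theta$. If $i$ precedes $j$, then $\theta_j^*-\theta_i^*\ge D'(i,j)\ge D_t(i,j)$.

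Let $y_t$ be the $q_t$-mass of the embeddings refuted in round $t$, with $y_t=0$ if the query is not a test. Lemma G.1 gives
$$\sum_ty_t\le2K\log(2K+1)\le2KL.\tag{3}$$

*Charges of one group.* Let $G$ be created from $\theta$ and the pool $R$. Along any increasing sequence in the order of $\theta$, the distances $|\theta_i-\theta_j|$ sum to at most $W$. Lemmas C.2 and B.3, double stochasticity and (1) give
$$\Phi_G(D_t)+\Psi_G(D_t)\le\frac{13W}K+576W\cdot\frac{w_G}{4L|R|}\sum_{i\in R}\nu(i).\tag{4}$$

Given the past, $\ell_t$ and $R$, the embedding $\theta$ has law $q_t$. Hence $\frac{w_G}{4L|R|}\sum_{i\in R}\nu(i)$ has conditional mean
$$\sum_{i,j\in R}\frac{w_G}{4L|R|}\,q_t\big(\{\theta':D_t(i,j)>|\theta'_i-\theta'_j|\}\big).$$
This is exactly the contribution of the test queries of this pool to the mean of $y_t$.

*Conclusion.* Sum (4) over the at most $L^2$ groups and over the epoch. By (3) and $L\ge4$,
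$$\mathbb E\sum_ts_t\le\frac{13L^2WT}K+1152LWK\le\frac{288L^2W(T+K^2)}K=\frac{288L^2B^2}K .$$
Lemma B.2 concludes the proof. ∎

## D Proof of Theorem 5.1

Since $B\ge K$, we have $m\le K$. Thus $|G|P_k^\pi(i,j)\le|G|/m_k\le K/m$, and (1) gives $g_t(\pi)\in[0,1]$. Given the past, the mean of $g_t(\pi)$ is $\frac m{3K}\sum_G\Phi_G^\pi(D_t)$.

Let $\pi^*$ attain $\mathcal V$. Apply Lemma G.1 with $\log K!\le KL$, take expectations and multiply by $3K/m$:
$$\mathbb E\sum_t\sum_\pi q_t(\pi)\sum_G\Phi_G^\pi(D_t)\le2\,\mathbb E\sum_t\sum_G\Phi_G^{\pi^*}(D_t)+\frac{6LK^2}m .$$
The left side is the expected total charge from levels $k\le h$. There are at most $L$ groups, and $D_t\le V_{\pi^*}(D_t)$ everywhere. Both parts of Lemma B.3 therefore give
$$\mathbb E\sum_ts_t\le\frac{2Lm\mathcal V}K+\frac{6LK^2}m .$$

Suppose that $B\ge2\max\{\sqrt{\mathcal V},K^{3/4}\mathcal V^{1/4}\}$. Then $m\mathcal V\le\mathcal V+K^3\mathcal V/B^2\le B^2$, and $K^2/m\le B^2/K$. The expected charge is at most $8LB^2/K$, so Lemma B.2 gives the regret bound.

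For the second claim, apply Lemma B.4 to $d_2$. Use its second inequality with $\delta=\sqrt{D_t}$ and sum over all $T$ rounds:
$$\mathcal V\le4LT\sum_{e\in\mathcal T}d_2(e)^2\le16L^2\kappa(d_2)T.$$

Finally, suppose that $\pi^*$ is known and used in every round with $m=1$. Lemma B.3 then gives $\mathbb E\sum_ts_t\le L\mathcal V/K$, and Lemma B.2 with $B^*=\sqrt{\mathcal V}$ proves Remark 2. ∎

## E Proof of Theorem 5.2

Put $V=16L^2\kappa(d)$, and consider an epoch with $B^2\ge\max\{VT,K^3\}$. A *phase* of a pair is a maximal period during which its price is constant.

*Prices rarely overshoot.* Fix $(i,j)$ and consider its first phase with $\rho(i,j)\ge d(i,j)^2$, if there is one. For $\gamma\in[0,1]$, Assumption M and the inequality $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb E\big[e^{\gamma D_t(i,j)}\mid\text{past}\big]\le e^{2\gamma\rho(i,j)}.$$
The query is independent of $\ell_t$ given the past, so $e^{Y(i,j)}$ is a supermartingale during this phase, starting from one. By Ville's inequality, the price doubles again with probability at most $e^{-L}$.

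Since $K^2e^{-L}\le(2/e)^L/4\le1/8$, the following holds throughout the epoch with probability at least $7/8$:
$$\rho(i,j)\le2d(i,j)^2+2^{-L}\quad\text{for all }i,j.\tag{5}$$

*Prices control the charges.* Let $\tilde s_t=2\gamma_{G,k}\rho(i,j)$ for an estimation query with $k\le h$, using the price at the start of the round. In all other rounds, let $\tilde s_t=s_t$.

A balance cannot increase once the price is $1/2$, so each pair has at most $L$ phases. In each phase, the increments of its balance sum to at most $L+1$. Hence
$$\sum_ts_t\le\sum_t\tilde s_t+K^2L(L+1)\le\sum_t\tilde s_t+\frac{2L^2B^2}K.\tag{6}$$

*The chosen matrices are cheap.* Let $\pi$ be the ordering of Lemma B.4, and suppose that (5) holds at the start of round $t$. The band matrices of $\pi$ are admissible, so $\Phi_G(\rho)\le\Phi_G^\pi(\rho)$. By Lemma B.3 and $\sum_Gw_G|G|\le1$,
$$\mathbb E[\tilde s_t\mid\text{past}]\le\sum_G\big(2\Phi_G^\pi(\rho)+\Psi_G(d^2)\big)\le\frac{4LV}K+2^{-L}.$$
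The expected sum of $\tilde s_t$ over such rounds is therefore at most $4LVT/K+1\le5LB^2/K$.

By (6) and Markov's inequality, the probability that (5) always holds and the epoch is completed is at most $5/(1198L)<1/8$. The epoch is thus completed with probability at most $1/4$, and Lemma B.2 applies. ∎

## F Proofs of the lower bounds

In both proofs we draw the loss sequence at random before the game. A lower bound on the average regret then holds for some fixed sequence in the support.

**Proof of Theorem 6.1.** We adapt the argument of [1]. Assume that $\kappa(d)>0$. Let $Z$ attain $\kappa(d)$, with $N=|Z|$ and minimum distance $r$. The sets $U_a=\{i:d(i,a)<r/2\}$, for $a\in Z$, are disjoint. Given independent bits $\xi_{t,a}$, set
$$\ell_t(i)=1-\max_{a\in Z}\xi_{t,a}\,\big(r/2-d(i,a)\big)_+ .$$
These losses satisfy Assumption U.

Under $\mathbb P_0$ all bits are fair. Under $\mathbb P_a$ the bits $\xi_{t,a}$ instead have mean $1/2+\varepsilon$, where $\varepsilon=\frac18\sqrt{N/T}\le\frac18$.

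Let $u_a$ be half the number of plays in $U_a$, so that $\sum_au_a\le T$. Under $\mathbb P_a$, the regret against arm $a$ is at least $(r\varepsilon/2)(T-\mathbb E_au_a)$.

The bits of $a$ affect the observations in at most $2u_a$ rounds, each contributing at most $4\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_a)$. Pinsker's inequality gives
$$\mathbb E_au_a\le\mathbb E_0u_a+2\varepsilon T\sqrt{\mathbb E_0u_a}.$$
The average over $a$ is at most $T/N+T/4\le3T/4$. The average regret is therefore at least $r\sqrt{NT}/64\ge\sqrt{\kappa(d)T}/64$. ∎

**Lemma F.1.** *Let $136\le K\le n\le T$. For every learner, there is a fixed sequence of binary losses that vanish after round $n$, in which the arms have at most $1+136n/K$ distinct loss sequences, and for which $\mathrm{Reg}_T\ge\sqrt{Kn}/150$.*

*Proof.* Put
$$b=\lceil16n/K\rceil\le17n/K,\qquad N=8b,\qquad\varepsilon=\frac1{8\sqrt{2b}}.$$
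Draw independent uniform labels $z_1,\dots,z_K\in[N]$ and independent fair bits $\xi_{t,z}$. Define three laws for the first $n$ rounds:

- Under $\mathbb P_0$, $\ell_t(j)=\xi_{t,z_j}$ for every arm $j$.
- Under $\mathbb Q_i$, arm $i$ instead has its own independent fair bits.
- Under $\mathbb P_i$, arm $i$ has its own independent bits of mean $1/2-\varepsilon$.

There are always at most $N+1$ distinct loss sequences.

Let $E_i$ be the event that arm $i$ is played in more than $b$ of the first $n$ rounds. It is determined before the feedback of the $(b+1)$-th such round. At most $2n/b$ of these events can occur together, so
$$\frac1K\sum_i\mathbb P_0(E_i)\le\frac18.$$

We first compare $\mathbb P_0$ with $\mathbb Q_i$. Given the labels, the observations of a round have the same law under both, unless $i$ is paired with another arm of label $z_i$. We can therefore couple the two games until such a pair is chosen. Under $\mathbb Q_i$, the label $z_i$ is independent of the history and of the other labels. Such a pair thus occurs within the first $b$ rounds involving $i$ with probability at most $b/N$. Hence $\mathbb Q_i(E_i)\le\mathbb P_0(E_i)+1/8$.

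We next compare $\mathbb Q_i$ with $\mathbb P_i$. Draw in advance the first $b$ values that arm $i$ will reveal. The event $E_i$ depends on these values and on independent variables that have the same law in both games. Each value contributes at most $4\varepsilon^2$ to the relative entropy. By Pinsker's inequality,
$$\mathbb P_i(E_i)\le\mathbb Q_i(E_i)+\varepsilon\sqrt{2b}=\mathbb Q_i(E_i)+1/8.$$

Some arm $i$ therefore has $\mathbb P_i(E_i)\le3/8$. Under $\mathbb P_i$, each of the first $n$ rounds that does not involve $i$ costs $\varepsilon$ in expectation relative to $i$. No round has negative expected cost. Since $b\le n/2$, the regret is at least $\varepsilon\cdot\frac n2\cdot\frac58\ge\sqrt{Kn}/150$. ∎

**Proof of Theorem 6.2.** For the sequence of Lemma F.1, take $d(i,j)=\max_t|\ell_t(i)-\ell_t(j)|$, and order the arms so that identical ones are consecutive. This gives
$$\kappa(d)\le\frac{136n}K,\qquad\mathcal V\le n\min\Big\{K,\frac{136n}K\Big\}.$$

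(a) Taking $n=\min\{T,\lfloor K\kappa/136\rfloor\}$ gives regret at least $c\min\{\sqrt{KT},K\sqrt\kappa\}$. Theorem 6.1, applied to $\lfloor\kappa\rfloor$ clusters at mutual distance one, gives regret at least $c\sqrt{\kappa T}$. The larger of these two bounds proves the claim.

(b) Take $n=\min\{T,\lfloor\max(v/K,\sqrt{Kv/136})\rfloor\}$. Then $n\ge K$ and $\mathcal V\le v$. Moreover, $\sqrt{Kn}\ge c\min\{\sqrt{KT},\sqrt v+K^{3/4}v^{1/4}\}$. ∎

## G A technical result

The following is a standard form of the weighted majority bound [12].

**Lemma G.1.** *Let $\mathcal H$ be a finite set, let $g_t:\mathcal H\to[0,1]$, and let $q_t\propto\exp(-\sum_{s<t}g_s)$. Then every $x\in\mathcal H$ satisfies*
$$\sum_t\langle q_t,g_t\rangle\le2\sum_tg_t(x)+2\log|\mathcal H| .$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, round $t$ multiplies the total weight by at most $\exp(-\langle q_t,g_t\rangle/2)$. The total weight starts at $|\mathcal H|$ and ends at no less than $\exp(-\sum_tg_t(x))$. Taking logarithms gives the claim. ∎
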